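# The Cost of Predicting When Jacobi Iteration Stops: Lower Bounds on Passes, Certificates, and Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tekriwal, Appel, Kellison, Bindel and Jeannin gave a linear-time test that bounds in advance the number of floating-point Jacobi iterations on a strictly diagonally dominant system. The bound can be far too large. We show that detecting this can cost about as much as running the solver.

Consider $n\times n$ systems in precision $p\ge c\log n$, for a sufficiently large constant $c$. Each is promised either to converge in $K$ steps or to need 99% of an a priori bound that exceeds $K$ by any fixed power of $n$. Let $4\le K\le n/24$. A deterministic checker that reads the matrix in $P$ passes, with $W$ bits of memory and a $Z$-bit certificate, needs $Z+PW=\Omega(nKp)$. Running the solver attains this bound, and so does listing its iterates. Randomized algorithms without a certificate need $PW=\Omega(nK)$. Under the $k$-Cycle Hypothesis, the case $K\le n^\alpha$, $0<\alpha\le1$, needs time $n^{1+\alpha-o(1)}$, even with five nonzeros per row. The hard matrices are M-matrices, and the right-hand side has one negative entry. For unit-diagonal M-matrices with a nonnegative right-hand side, and for symmetric unit-diagonal matrices, a certificate of $O(p)$ vectors suffices.

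**Keywords:** Jacobi Method · A Priori Bounds · Certificates · Lower Bounds

## 1 Introduction

A program that calls an iterative solver for $Ax=b$ must allow it some number of iterations. For Jacobi iteration on strictly diagonally dominant matrices, Tekriwal et al. [20] supply such a number, $k_{\min}$, with a Coq proof that it suffices in floating-point arithmetic. Their preconditions can be tested in time linear in the number of nonzeros.

The number $k_{\min}$ is derived from norms, so it ignores cancellation, and the solver may stop much sooner. One would like a sharper test that is still much cheaper than the solver. Failing that, an untrusted tool might supply a short certificate of early convergence, to be examined by a small verified checker.

We show that neither is possible in general. Call an input *fast* if it converges in $K$ steps. Call it *slow* if it needs a fraction $1-\gamma$ of the a priori bound, even after the tolerance is relaxed by a factor $n^a$. This fraction of the bound is promised to be at least $n^aK$. Here $a\ge3$ and $0<\gamma<1$ are arbitrary constants, and we take the bound of [20] with its rounding terms set to zero. For precision $p$ at least a suitable constant times $\log n$, we prove that:

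- a deterministic checker that reads the rows in order, uses $O(1)$ vectors of memory, and separates fast from slow inputs needs $\Omega(K)$ passes or a certificate as long as $\Omega(K)$ vectors, for $4\le K\le n/24$ (Theorem 2);
- a randomized algorithm with the same memory and no certificate needs $\Omega(K/p)$ passes (Theorem 2);
- under the $k$-Cycle Hypothesis, random access saves no polynomial factor over running the iteration on sparse matrices with $K\le n^\alpha$, for any $0<\alpha\le1$ (Theorem 3);
- for unit-diagonal systems that are symmetric, or whose iteration matrix and right-hand side are both nonnegative, two passes and a certificate of $O(p)$ vectors suffice (Theorem 4).

Thus a cheap, sound test must sometimes fail to remove even 1% from a bound that is too large by a factor $n^{100}$. The hard inputs cause no overflow, and their tolerance lies well above the level of rounding error.

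**Contributions.** To our knowledge, these are the first lower bounds for predicting or certifying the iteration count of a stationary method to within polynomial factors. The deterministic bound is unconditional and tight up to a constant factor. The results are asymptotic and concern the format-parametric model of [20], since its C program has a fixed precision. Our proofs are not machine-checked.

## 2 Overview of the Problem and Our Proof Structure

We write $\|\cdot\|$ for the infinity norm. All our systems have the form

$$A=I-G,\qquad G_{ii}=0,\qquad 0<\rho:=\|G\|<1,\qquad \|b\|=1 .$$

In exact arithmetic, Jacobi iteration is $x_0=0$, $x_{j+1}=b+Gx_j$. Its residual is $b-Ax_j=x_{j+1}-x_j=G^jb$, whose norm never increases.

For these systems, setting the rounding terms in the formula for $k_{\min}$ [20, Sect. 6] to zero gives

$$\bar k=1+\left\lceil\frac{\ln\big(2\sqrt n/((1-\rho)\tau)\big)}{\ln(1/\rho)}\right\rceil, \tag{1}$$

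where $\tau$ is the tolerance. The lower bounds are proved in four steps.

1. Show that the floating-point stopping test follows the exact residual (Sect. 3).
2. Given a factored matrix $B$, build a linear network that leaves the Fourier transform of the diagonal of $B$ circulating in a ring. All off-diagonal entries cancel (Sect. 4).
3. Turn the network into a Jacobi system. If the ring is empty, the system is fast. Otherwise its residual decays at essentially the worst possible rate $\rho$ (Sect. 5).
4. Encode equality, set disjointness and cycle detection in the diagonal of $B$ (Sect. 6).

## 3 Parametric Formats, Instances, and Rounding Error

We use binary arithmetic with rounding to nearest, precision $p$, and maximum exponent satisfying $p+2\le e_{\max}=O(p)$. The unit roundoff is $\delta=2^{-p}$, and an underflow error is at most $\delta^2$. Every multiple of $\delta$ in $[-1,1]$ is representable.

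On a unit-diagonal system, the solver of [20] computes $x_{j+1}=b\oplus(G\otimes x_j)$ from $x_0=0$, using fused multiply-adds for the dot products. It accumulates the squares of the entries of $x_{j+1}\ominus x_j$ in the same way, obtaining a number $s_j$. Let $T$ be the first $j$ with $s_j<\tau^2$. This is where the solver stops if no iteration limit is imposed.

We use the dot-product bound of [20, Theorem 1]. When $n\delta\le1/2$ and nothing overflows, it implies that a dot product of length at most $n$ has error at most

$$2n\delta\sum_i|u_iv_i|+2n\delta^2. \tag{2}$$

Fix an integer $a\ge3$ and a number $0<\gamma<1$ for the rest of the paper. Implied constants may depend on them.

**Definition 1 (instances).** *An* instance *consists of a floating-point system as in Sect. 2 with $n\ge128$, a power of two $\tau\le n^{-a}$, and an integer $K\ge1$, such that*

$$128n^2\delta\le(1-\rho)^2\tau\qquad\text{and}\qquad (1-\gamma)\bar k\ge n^aK. \tag{3}$$

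- *It is* fast *if $s_j<\tau^2$ for every $j\ge K$.*
- *It is* slow *if $s_j\ge(n^a\tau)^2$ for every $j\le(1-\gamma)\bar k$.*
- *It is a* dipole instance *if $G\ge0$ and the only nonzero entries of $b$ are one $+1$ and one $-1$.*

The first inequality in (3) takes the place of the rounding and overflow preconditions of [20]. In a dipole instance, $A$ is a strictly diagonally dominant M-matrix.

**Lemma 1 (stopping test).** *Consider an instance, and let $G_*$ be a real matrix with $\|G_*\|\le\rho$ whose entries are within $2\delta$ of those of $G$. The solver never overflows. For every $j$ and every power of two $\sigma\in[\tau,1]$:*

*(a) if $\|G_*^jb\|\le\sigma/(4n)$, then $s_j<\sigma^2$;*

*(b) if $\|G_*^jb\|\ge2\sigma$, then $s_j\ge\sigma^2$.*

*Proof.* Put $\beta=1-\rho$, $X=2/\beta$ and $E=16n\delta/\beta^2$. By (3), $E\le\tau/(8n)$. Let $x_j^*$ be the exact iterates for $G_*$, so that $\|x_j^*\|\le1/\beta$.

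We prove $\|x_j-x_j^*\|\le E$ by induction. The hypothesis gives $\|x_j\|\le X$. By (2), each dot product has error at most $3n\delta X$. Adding $b_i$ contributes at most $n\delta X$, and replacing $G$ by $G_*$ contributes at most $2n\delta X$. Hence

$$\|x_{j+1}-x^*_{j+1}\|\le(1-\beta)E+12n\delta/\beta\le E.$$

It follows that

$$\|x_{j+1}-x_j-G_*^jb\|\le\tau/(4n).$$

Every intermediate quantity, including the partial sums of $s_j$, is at most $\max(4X,9n)\le1/\delta$ in magnitude. So no operation overflows.

In case (a), the entries of $x_{j+1}-x_j$ have magnitude at most $\sigma/(2n)$, and at most $\sigma/n$ after rounding. Then (2) gives $s_j\le2\sigma^2/n+2n\delta^2<\sigma^2$.

In case (b), some entry has magnitude at least $\sigma$. Rounding is monotone, and $\sigma$ and $\sigma^2$ are representable. So the accumulator reaches $\sigma^2$ at that entry and never decreases afterwards. ∎

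## 4 Extracting a Diagonal with a Ring

We view a complex square matrix $H$ as a network with a wire of weight $H_{uv}$ from node $v$ to node $u$. One time step multiplies the vector of node values by $H$.

Let $q\ge2$, let $\omega=e^{2\pi\mathrm i/q}$, and let $F=(\omega^{uv})_{0\le u,v<q}$, with complex conjugate $\bar F$. Suppose that matrices $L_1,\dots,L_h$ satisfy

$$L_h\cdots L_1=\kappa\,\bar FBF \tag{4}$$

for a number $\kappa>0$ and a $q\times q$ matrix $B$. Given $\xi>0$, form a network from three parts.

- A *delay line* has nodes $0,\dots,q-1$ and a wire of weight 1 from each node to the next. We also call it layer 0.
- For $1\le i\le h$, *layer $i$* has one node for each row of $L_i$. The wires from layer $i-1$ to layer $i$ are given by $L_i$.
- A *ring* has nodes indexed modulo $q$. Ring node $i$ has a wire of weight 1 from ring node $i-1$, and a wire of weight $\xi$ from node $i$ of layer $h$.

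At time 0, node 0 of the delay line holds 1 and all other nodes hold 0.

**Lemma 2 (ring contents).** *At time $q+h$, all nodes outside the ring hold zero, and ring node $i$ holds*

$$\xi\kappa q\sum_{v=0}^{q-1}B_{vv}\,\omega^{-(i+1)v}.$$

*From then on, the contents of the ring only rotate.*

*Proof.* The delay line holds the unit vector $e_s$ at time $s$ for $0\le s<q$, and zero afterwards. Write $C=\bar FBF$. Layer $h$ holds $\kappa Ce_s$ at time $s+h$, and all layers are empty from time $q+h$ on.

Column $s$ enters the ring at time $s+h+1$. By time $q+h$ it has moved $q-1-s$ places. Ring node $i$ therefore holds $\xi\kappa$ times

$$\sum_s C_{i+1+s,\,s}=\sum_{u,v}B_{uv}\,\omega^{-(i+1)u}\sum_s\omega^{(v-u)s}.$$

The inner sum is $q$ if $u=v$ and zero otherwise. ∎

In particular, the ring is empty if $B$ has zero diagonal, and ring node $q-1$ holds $\xi\kappa q\operatorname{tr}B$.

## 5 From Networks to Jacobi Systems

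The *load* of a complex matrix is the largest row sum of $|\operatorname{Re}z|+|\operatorname{Im}z|$ over its entries $z$.

**Theorem 1 (reduction).** *For each integer $t\ge0$ there are integers $c_0,\mu_0$ with the following property. Suppose that (4) holds, that the diagonal entries of $B$ are nonnegative integers, and that the $L_i$ have load at most 1 and $w$ rows in total. Suppose also that $n$, $p$ and an integer $\lambda$ satisfy*

$$n\ge\max\{128,\,4(2q+w)\},\qquad \mu:=2^\lambda\ge\max\{n,\mu_0\},\qquad \kappa\ge\mu^{-t},\qquad p\ge c_0\lambda .$$

*Then there is a dipole instance of order $n$ with $K=q+h$ that is fast if $\operatorname{tr}B=0$ and slow otherwise. In both cases $T\le\bar k$.*

*Each row of each $L_i$ determines four rows of $G$, each with at most twice as many nonzeros. These rows occur in order of $i$. The remaining rows have at most two nonzeros. They, $b$ and $\tau$ do not depend on the entries of the $L_i$.*

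*Proof.* Set

$$\beta=\mu^{-(a+1)},\qquad\theta=1-\beta-\beta^2,\qquad\tau=\mu^{-c_1},$$

where $c_1=\lceil2(4a+t+5)/\gamma\rceil$, and set $c_0=c_1+2a+5$. Choose $\mu_0$ so that $\mu_0\ge4/\gamma$ and $(1-\gamma)\ln\mu_0\ge2$. Let $H$ be the network of Sect. 4 with $\xi=\beta^2/\theta$, and let $y_j$ be its state at time $j$.

*Making the weights nonnegative.* Replace each node by four copies indexed by $k\in\mathbb Z_4$. Represent a complex value $y$ by storing $\operatorname{Re}(\mathrm i^{-k}y)$ in copy $k$, and write $\Lambda$ for this map on vectors. Every complex weight can be written as

$$z=\sum_{l=0}^3z_l\,\mathrm i^l,\qquad z_l=\max\{\operatorname{Re}(\mathrm i^{-l}z),0\}.$$

At most two of the $z_l$ are nonzero, and their sum is $|\operatorname{Re}z|+|\operatorname{Im}z|$. Moreover,

$$\operatorname{Re}(\mathrm i^{-k}zy)=\sum_lz_l\operatorname{Re}(\mathrm i^{-(k-l)}y).$$

Replace each wire of weight $z$ by wires of weight $\theta z_l$ from copy $k-l$ to copy $k$. Add isolated nodes to reach order $n$. Order the nodes by delay line, layers, ring and padding. This gives a nonnegative matrix $G_*$ with zero diagonal. For $b=\Lambda y_0$, which has one entry $+1$ and one entry $-1$, we have

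$$G_*^jb=\theta^j\Lambda y_j. \tag{5}$$

*Storing the matrix.* Each ring row of $G_*$ has the two entries $\theta$ and $\beta^2$. They are multiples of $\delta$, and we store them exactly. Store every other entry $g$ as a nonnegative multiple of $\delta$ in $[g-2\delta,g]$, chosen from its own row only. Call the result $G$. Ring rows sum to $1-\beta$ and all other rows to at most $\theta$. Therefore $\|G\|=\|G_*\|=\rho=1-\beta$.

*Checking (3).* Since $128\le n\le\mu$, we have $128n^2\delta\le\mu^{3-c_0}=\beta^2\tau$. Put $J=(1-\gamma)\bar k$. From $\ln(1/\rho)\le2\beta$ and $K\le n$ we get

$$J\ge(1-\gamma)\frac{\ln(1/\tau)}{2\beta}\ge\frac1\beta\ge n^aK.$$

Also $\tau\le n^{-a}$, so we have an instance. Formula (1) gives

$$\tau\mu^{-(a+2)}\le\frac{\rho^2\beta\tau}{2\sqrt n}\le\rho^{\bar k}\le\frac{\beta\tau}{2\sqrt n}\le\frac{\tau}{4n}. \tag{6}$$

The upper bound and Lemma 1(a) show that $T\le\bar k$.

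*The fast case.* If $\operatorname{tr}B=0$, the whole diagonal of $B$ vanishes. By Lemma 2 and (5), $G_*^jb=0$ for $j\ge K$. Lemma 1(a) shows that the instance is fast.

*The slow case.* Otherwise $\operatorname{tr}B\ge1$. At every time $j\ge K$, some ring node holds the real number $\xi\kappa q\operatorname{tr}B\ge\beta^2\kappa$. The residual norm is nonincreasing and $J\ge K$, so

$$\|G_*^jb\|\ge\theta^J\beta^2\kappa\qquad\text{for all }j\le J.$$

Bernoulli's inequality gives $\theta\ge(1-\beta)(1-2\beta^2)\ge\rho^{1+2\beta}$. We also have $(1+2\beta)(1-\gamma)\le1-\gamma/2$. By (6),

$$\theta^J\ge\rho^{(1-\gamma/2)\bar k}\ge\tau^{1-\gamma/2}\mu^{-(a+2)}.$$

Consequently, for $j\le J$,

$$\|G_*^jb\|\ge\tau\,\mu^{\gamma c_1/2-(3a+t+4)}\ge\mu^{a+1}\tau\ge2\mu^a\tau.$$

Lemma 1(b) with $\sigma=\mu^a\tau\ge n^a\tau$ shows that the instance is slow. The statements about rows follow from the construction. ∎

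## 6 The Main Theorems: Passes, Certificates, and Time

An algorithm *separates* a class of instances if it accepts the fast ones and rejects the slow ones. A randomized algorithm may err with probability $1/3$.

### 6.1 Sequential Access

A *streaming algorithm* reads the rows of $A$ in order, $P$ times, using $W$ bits of memory. The other data are available for free, and computation time is unlimited. Both the solver and the precondition test of [20] can be run in this way.

A *checker* is a deterministic streaming algorithm that also has random read access to a certificate of $Z$ bits. It must accept each fast instance with some certificate, and reject each slow instance with every certificate. The case $Z=0$ covers ordinary deterministic tests.

**Theorem 2 (passes and certificates).** *There is a constant $c$ such that the following holds for all sufficiently large $n$, all $4\le K\le n/24$, and all $p\ge c\log_2n$. On dipole instances with these parameters:*

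*(a) every checker has $Z+PW=\Omega(nKp)$;*

*(b) every randomized streaming algorithm that separates them has $PW=\Omega(nK)$.*

*Proof.* Take $c_0$ from Theorem 1 with $t=8$, and put

$$c=2c_0,\qquad\lambda=\lfloor p/c_0\rfloor,\qquad\mu=2^\lambda,\qquad q=K-2,\qquad d=\lfloor n/24\rfloor.$$

Then $\mu\ge n$. Let $U$ and $V$ be integer matrices of sizes $3d\times q$ and $q\times3d$, with entries of magnitude at most $\mu^2$. Define

$$L_1=\mu^{-4}UF,\qquad L_2=\mu^{-4}\bar FV.$$

Their loads are at most $2q^2/\mu^2$ and $6dq/\mu^2$, both below 1. Equation (4) holds with $B=VU$ and $\kappa=\mu^{-8}$, and $4(2q+w)=12(q+d)\le n$.

Whenever $B$ has nonnegative diagonal, Theorem 1 therefore applies. The rows of the resulting matrix split, at a fixed row index, into a first part that depends only on $U$ and a second part that depends only on $V$.

(a) Let $X,Y\in\{0,\dots,\mu-1\}^{q\times d}$. Column $v$ of $U$ consists of the $d$ triples $(X_{vj}^2,-2X_{vj},1)$. Row $v$ of $V$ consists of the $d$ triples $(1,Y_{vj},Y_{vj}^2)$. Then

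$$B_{vv}=\sum_j(X_{vj}-Y_{vj})^2 .$$

So the instance $(X,Y)$ is fast if $X=Y$ and slow otherwise.

For each $X$, choose an accepting run on $(X,X)$. Record its certificate, and its memory at the end of each part of each pass. The record has $Z+2PW$ bits.

Suppose that $X\ne X'$ have the same record, and run the checker on $(X,X')$ with their common certificate. By induction over the parts, it passes through the same memory contents and accepts a slow instance. This is impossible, so the records are distinct. Hence

$$Z+2PW\ge qd\lambda=\Omega(nKp).$$

(b) Let $X,Y\in\{0,1\}^{q\times d}$ represent subsets of a set of size $qd$. Take $U=X^{\mathsf T}$ and $V=Y$, padded with zeros. Then $\operatorname{tr}B=|X\cap Y|$.

Two players holding $X$ and $Y$ can simulate the algorithm by exchanging its memory, at a cost of $O(PW)$ bits. They thereby decide whether their sets are disjoint. For a universe of size $qd$, this requires $\Omega(qd)$ bits at error probability $1/3$ [14]. ∎

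Part (a) is attained in two ways. Running the solver and testing $s_K$ uses $Z=0$, $P=K+1$ and $W=O(np)$. Alternatively, the certificate can list $x_1,\dots,x_{K+1}$, and the checker can verify all their $i$-th entries when it reads row $i$. This uses $Z=O(nKp)$, $P=1$ and $W=O(np)$.

### 6.2 Random Access

The *$k$-Cycle Hypothesis* [3] is used in the following form. For every $\eta>0$ there is an $\ell\ge3$ such that no randomized word-RAM algorithm detects a cycle of length $\ell$ in $m$-edge directed graphs in time $O(m^{2-\eta})$. The notation $\tilde O$ hides powers of $\log m$.

**Theorem 3 (running time).** *Fix $0<\alpha\le1$ and $\chi\ge1$. Suppose that a randomized algorithm separates, in time $n^\chi p^{O(1)}$, the dipole instances with $K\le n^\alpha$ and at most five nonzeros in each row of $A$. Then, for every fixed $\ell\ge3$, directed cycles of length $\ell$ can be detected in randomized time $\tilde O(m^{1-\alpha+\chi})$.*

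*In particular, the $k$-Cycle Hypothesis implies $\chi\ge1+\alpha$. Running the solver achieves $\chi=1+\alpha$.*

*Proof.* Delete isolated vertices. Following [2], colour the vertices at random by $\mathbb Z_\ell$, and keep only edges from a colour $i$ to the colour $i+1$. Every remaining closed walk of length $\ell$ is a cycle. A given $\ell$-cycle survives with probability at least $\ell^{-\ell}$, so a constant number of trials suffices.

Let $q$ be the largest power of two not exceeding $m^\alpha/2$. Split colour class 0 into $O(m^{1-\alpha})$ groups of size $q$, padding with isolated vertices. For one group, let $B_1,\dots,B_\ell$ be the adjacency matrices of the successive steps from the group, through the other colour classes, and back to the group. Put $B=B_\ell\cdots B_1$. Then $\operatorname{tr}B>0$ exactly when a surviving cycle meets the group.

We factor $\bar FBF$ into matrices of load at most 1 with at most two nonzeros per row.

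- The fast Fourier transform [9] writes each of $F$ and $\bar F$ as a product of $\log_2q$ matrices, each with two entries of modulus 1 per row. Divide every factor by 4.
- Let $r=\lceil\log_2m\rceil$. Place the nonzeros of each row of $B_i$ at leaves of a binary tree of depth $r$. Keep only the root and the ancestors of these leaves, and give each wire weight $1/2$. This writes $2^{-r}B_i$ as a product of $r$ matrices with $O(m)$ rows each.

We obtain (4) with $\kappa=q^{-4}2^{-r\ell}$, $h=O(\log m)$ and $w=O(m\log m)$.

Apply Theorem 1 with $n=\Theta(m\log m)$, with $\mu$ the least power of two that is at least $n$, with $t=\ell+4$, and with $p=c_0\lambda=O(\log m)$. For large $m$ we have $K=q+h\le n^\alpha$. Each row of $G$ has at most four nonzeros. The instance can be written down in time $\tilde O(m)$, since each entry requires at most one sine or cosine to $O(p)$ bits.

The instance is slow exactly when a surviving cycle meets the group. Run the assumed algorithm $O(\log m)$ times for each group and take the majority. The total time is $\tilde O(m^{1-\alpha+\chi})$, and this exponent does not depend on $\ell$. ∎

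Weaker assumptions already exclude linear time. Take $\alpha=1$. A test with $\chi=1$ would detect triangles in time $\tilde O(m)$. By the reductions in [16, Sects. 3, 4 and 9], any $\chi<3/2$ would solve Max-3-SAT on $v$ variables in time $2^{(1-\eta)v}$ for some $\eta>0$.

### 6.3 Consequences for A Priori Tests

Consider any sound test for the assertion "$T\le(1-\gamma)\bar k$". It rejects every slow instance. If it is cheaper than Theorem 2 permits, or than Theorem 3 permits under its hypothesis, it must also reject some fast instance. On that instance, the assertion holds with a factor $n^a$ to spare.

The same conclusion applies if the test only promises convergence at the relaxed tolerance $n^a\tau$. Since $a$ is arbitrary, the lower bounds also apply to estimating $T$ within any fixed polynomial factor.

## 7 Short Certificates for Nonnegative or Symmetric Data

The hard instances need both their negative entry and their lack of symmetry. Let $S$ be the number of nonzeros of $A$.

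**Theorem 4 (short certificates).** *Consider instances with (i) $G\ge0$ and $b\ge0$, or (ii) $G=G^{\mathsf T}$. They have a checker with $P\le2$ and $Z,W=O(np^2)$ that performs $O(Sp)$ operations on $O(p)$-bit numbers. Acceptance implies $s_{10K}<(n^3\tau)^2$.*

*Proof.* Let $r=4\log_2(1/\tau)\le4p$. If $K<r$, use the first $10K+1$ iterates as the certificate and test $s_{10K}<\tau^2$.

Otherwise put $\nu=\lceil4K/r\rceil\ge4$, so that $4K\le\nu r\le5K$. Define

$$(Q,\phi,\tau_*)=(G,\mathbf 1,\tau)\ \text{ in case (i)},\qquad(Q,\phi,\tau_*)=(G^2,b,\tau^2)\ \text{ in case (ii)}.$$

Let

$$R=(I+\nu(I-Q))^{-1}=\frac1{1+\nu}\sum_{j\ge0}\Big(\frac{\nu}{1+\nu}\Big)^jQ^j.$$

Then $\|R\|\le1$ and $R^r=\mathbb E\,Q^\Gamma$, where $\Gamma$ is a sum of $r$ independent geometric variables of mean $\nu$. The number $\Phi=\phi^{\mathsf T}R^rb$ equals $\mathbb E\|G^\Gamma b\|_1$ in case (i) and $\mathbb E\|G^\Gamma b\|_2^2$ in case (ii).

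Markov's inequality gives $\Pr[\Gamma\le10K]\ge1/2$. For $z=1-1/\nu$ we have $\mathbb E z^\Gamma=2^{-r}$ and $z^{-\nu}\le4$. Therefore

$$\Pr[\Gamma\le K]\le z^{-K}2^{-r}\le2^{-r/2}=\tau^2.$$

Now apply Lemma 1 with $G_*=G$, and recall that $\|G^jb\|$ is nonincreasing.

- If the instance is fast, part (b) gives $\|G^Kb\|<2\tau$. Hence $\Phi\le5n\tau_*$.
- If $s_{10K}\ge(n^3\tau)^2$, use part (a) with the largest power of two $\sigma\le n^3\tau$. It gives $\|G^{10K}b\|>n^2\tau/8$. Since $n\ge128$, we obtain $\Phi\ge8n\tau_*$. Every slow instance falls under this case.

The certificate consists of fixed-point vectors $y_1,\dots,y_r$. With $y_0=b$, the checker verifies in exact arithmetic that

$$\|y_i+\nu(I-Q)y_i-y_{i-1}\|\le\tau^2/r\quad(1\le i\le r),\qquad\phi^{\mathsf T}y_r\le6n\tau_*.$$

The first inequalities imply $\|y_r-R^rb\|\le\tau^2$, and so $|\phi^{\mathsf T}y_r-\Phi|\le n\tau_*$. Acceptance therefore implies $\Phi\le7n\tau_*$, which proves soundness.

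By (1) and (3), $\nu\le2^{O(p)}$. On a fast instance, rounding the vectors $R^ib$ to $O(p)$ fractional bits thus gives an accepted certificate. All the products $Qy_i$ can be formed in two passes. ∎

Finding this certificate takes $O(p)$ solves with strictly diagonally dominant matrices. These are $I+\nu A$ in case (i), and $\sqrt{1+\nu}\,I\pm\sqrt\nu\,G$ in case (ii).

## 8 Related Work

**Convergence Bounds.** Higham and Knight [13] analysed rounding errors in stationary iterations. Tekriwal et al. [20] included underflow and overflow, and supplied the testable bound studied here. They observe that other convergence conditions need not yield an easily computed rate. Our results concern how sharp an easily computed bound can be under strict dominance itself.

Diagonally dominant systems with polynomially bounded parameters can be solved in almost-linear time [7, 8]. For sparse inputs, and under the hypothesis of Theorem 3, predicting Jacobi's behaviour is therefore polynomially harder than solving the system by another method.

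**Hardness in Linear Algebra.** The closest reductions we know are those of Musco et al. [17], from triangle detection to accurate spectral sums, and of Potechin and Shallit [19], from triangle detection to acceptance by unary automata. Presenting one vertex per time step comes from the latter. That reduction asks about one specified time. Here the answer must persist in the residual and survive polynomial changes in both the tolerance and the iteration count.

Dereziński, Epperly and Meyer [10] bound the number of matrix-vector products needed to solve a system. Baier et al. [4] prove PSPACE-completeness of reachability for rounded linear systems. In their reduction rounding performs the computation, whereas in ours it is a negligible perturbation.

**Borrowed Techniques.** Averaging a matrix along its cyclic diagonals, as in Lemma 2, produces T. Chan's optimal circulant approximation [6]. The four copies in Theorem 1 are a complex version of Gremban's doubling construction [12]. The fooling-set and simulation arguments in Theorem 2 are standard [1, 15]. Theorem 4 replaces a fixed time by a sum of geometric times, as in Carr's randomization method [5]. Approximating matrix functions through a few linear solves also appears in [18].

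## 9 Conclusion and Future Work

For deterministic sequential checkers, the cheapest worst-case evidence that Jacobi iteration stops early is, up to a constant factor, the run itself. This holds for $4\le K\le n/24$ and precision at least a suitable multiple of $\log n$, even when the evidence need only improve the a priori bound by 1%. Cheap improvements must therefore use additional structure, such as symmetry or nonnegativity.

The **randomized bound** in Theorem 2 is a factor $p$ below the cost of running the solver, and we have not closed this gap. Our bounds do not cover **randomized checkers with certificates**. Interactive certificates for exact sparse linear algebra [11] suggest that these could be much cheaper. Finally, the hard matrices have no geometric structure, and the cost of prediction for **nonsymmetric grid discretizations** remains open.
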